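# State Evolution as a Lower Bound for All Matrices and Decoders: Generalized Gaussian and Self-Decomposable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Maleki and Montanari [1] used state evolution to predict the error of $\ell_1$ reconstruction of generalized Gaussian signals from random measurements. We ask how much smaller the error can be made by *any* nonadaptive measurement matrix and *any* decoder.

Let the signal entries be iid from a known law of finite variance that is self-decomposable or log-concave. This covers every generalized Gaussian. We show that state evolution yields a lower bound for all matrices, at every problem size. If some scheme has mean squared error $D$ from $\delta_0N$ noiseless measurements, then approximate message passing (AMP) with $\delta N>\delta_0N$ Gaussian measurements has large-system error at most $D/(1-\delta_0/\delta)$. No smaller function of $\delta_0/\delta$ works for the whole class.

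For noiseless measurements of generalized Gaussians, with $\delta$ fixed and exponent $\alpha\to0$, we find the optimal error in closed form up to a factor $1+o(1)$. In this limit AMP attains it with no extra measurements. The error predicted for optimally tuned $\ell_1$ reconstruction is larger by a factor $\exp(\Theta(\alpha^{-1/2}))$.

## I. The Model and the Optimal Error

The data are
$$y=As_o+w_o,\qquad s_o\in\mathbb R^N,\quad y,w_o\in\mathbb R^n .$$
The entries of $s_o$ are iid with a known nondegenerate law $F$ of finite second moment $\mu_2(F)$. The noise entries are iid $N(0,v)$, and $v=0$ unless stated otherwise. We write $X$ for a scalar with law $F$. The letters $Z,Z',G$ denote independent standard Gaussian scalars or vectors, and $\phi$ is the standard Gaussian density.

Our main example is the family used in [1, Sec. IV-C], namely the laws $F_\alpha$ with densities proportional to $\exp(-|x|^\alpha)$.

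### A. AMP and State Evolution

Let $A$ have iid $N(0,1/n)$ entries, with $n/N\to\delta$. Starting from $x^0=0$ and $z^0=y$, AMP iterates
$$x^{t+1}=\eta_t(x^t+A^*z^t),\qquad z^{t+1}=y-Ax^{t+1}+\tfrac1\delta z^{t}\langle\eta_t'(x^t+A^*z^t)\rangle ,$$
where $\langle\cdot\rangle$ averages the coordinates. We take $\eta_t$ to be the conditional mean, one of the options listed in [1, Sec. II-E]. Put
$$m(\sigma^2)=\mathbb E\big(X-\mathbb E[X\mid X+\sigma Z]\big)^2,\qquad \Psi(\sigma^2)=v+m(\sigma^2)/\delta .$$
State evolution then reads
$$M_0=\mu_2(F),\qquad M_{t+1}=m(v+M_t/\delta). \tag{1}$$

Bayati and Montanari [3, Thm. 1] proved that, for Lipschitz nonlinearities and fixed $t$, the error $\|x^t-s_o\|^2/N$ converges almost surely to its state evolution value. The conditional mean is Lipschitz for every $F_\alpha$ (Lemma I.3). For other laws, Lipschitz approximations to it realize $M_t$ within any tolerance.

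The function $m$ is continuous and nondecreasing. Hence $M_t$ decreases to
$$M_{\rm AMP}(\delta,v)=m({\rm HFP}(\Psi)),\qquad {\rm HFP}(\Psi)=\sup\{\sigma^2:\Psi(\sigma^2)\ge\sigma^2\}.$$
We omit $v$ when it is zero.

### B. The Optimal Error

**Definition I.1. Optimal Error.** $M_*(\delta)$ is the infimum of $\mathbb E\|\hat s(As_o)-s_o\|^2/N$ over all $N$, all matrices $A$ with at most $\delta N$ rows, and all measurable decoders $\hat s$.

Random matrices independent of $s_o$ are covered by conditioning. We have $M_*\le M_{\rm AMP}$: projecting the AMP output on the ball of radius $\sqrt{2N\mu_2(F)}$ turns its almost sure error bound into one in expectation.

Optimal linear encoders were studied by Wu and Verdú [5]. For compressible laws, the closest work is that of Guo and Davies [6], who give two lower bounds on $M_*$:

- The *entropy bound* is $(1-\delta){\rm Var}(X)\exp\{-2\mathcal D/(1-\delta)\}$. Here $\mathcal D$ is the relative entropy of $F$ from the Gaussian with the same mean and variance.
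- The *model-based bound*, for scale mixtures $X=\sqrt T\,G$, is $\mathbb E[T;T\le t_\delta]$, where $\mathbb P(T>t_\delta)=\delta$. It lets both the matrix and the decoder know the latent variances.

There is also the Bayesian Cramér–Rao bound $(1-\delta)/J(F)$, with $J$ the Fisher information. It vanishes for $F_\alpha$ when $\alpha\le1/2$.

Guo and Davies also observed that Gaussian matrices need not be optimal. Measuring only a fraction $\theta$ of the coordinates gives
$$M_*(\theta\delta)\le\theta M_*(\delta)+(1-\theta){\rm Var}(X), \tag{2}$$
and this can beat $M_{\rm AMP}(\theta\delta)$. A comparison of decoders for $F_\alpha$ under Gaussian matrices appears in [7].

### C. Signal Distributions

**Definition I.2. Admissible Laws.** A random vector $S$ is *self-decomposable* if, for every $c\in(0,1)$, it has the law of $cS'+R$, where $S'$ is a copy of $S$ and $R=R_c$ is independent of $S'$. We call $S$, or its law, *admissible* if it has finite second moment and is self-decomposable or log-concave.

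A vector of iid admissible entries is admissible. Self-decomposable examples include the Student, gamma and lognormal laws [8]. The next lemma collects known facts; see also [10].

**Lemma I.3.** *Every $F_\alpha$ is admissible and has Lipschitz conditional means. For $\alpha\le1$ it is self-decomposable, and $X=\sqrt T\,G$ with $T>0$ independent of $G$. For such $\alpha$, $\mathbb E[Z^2\mid cX+Z=y]$ is bounded uniformly in $y$ and in $c$ in compact subsets of $(0,\infty)$.*

*Proof.* The derivative of the conditional mean is the posterior variance divided by $\sigma^2$. For $\alpha\ge1$ the law is log-concave, and this ratio is at most one [14].

Let $\alpha\le1$, and let $g$ be the positive stable density of index $\alpha/2$. The identity $e^{-|x|^\alpha}=\int e^{-ux^2}g(u)\,du$ gives the scale mixture, with the density of $T$ proportional to $t^{-3/2}g(1/(2t))$.

Positive stable densities of index at most $1/2$ are hyperbolically completely monotone [9]. This property survives inversion and scaling of the argument and multiplication by powers, and it implies self-decomposability [8, Chs. 3, 5]. So $T\overset d=c^2T'+R_0$, where $R_0\ge0$ because $T'$ takes arbitrarily small values. Thus $X\overset d=cX'+\sqrt{R_0}\,Z$.

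Finally, the conditional density of $Z$ is proportional to $\phi(u)\exp\{-c^{-\alpha}(|y-u|^\alpha-|y|^\alpha)\}$, and $\big||y-u|^\alpha-|y|^\alpha\big|\le1+|u|$. This bounds its second moment, and hence the posterior variance. ∎

We have two aims. The first is to compare $M_*$ with $M_{\rm AMP}$ for all admissible laws, with the best constant. The second is to evaluate $M_*$ for highly compressible generalized Gaussians. Section II states the results, and Sections III–V prove them.

## II. Consequences of State Evolution for Arbitrary Matrices

### A. A Lower Bound at Every Problem Size

Write ${\rm mmse}(S\mid O)=\mathbb E\|S-\mathbb E[S\mid O]\|^2$.

**Theorem II.1.** *Let $S\in\mathbb R^N$ be admissible, with possibly dependent entries. For every $n\times N$ matrix $A$ and every $\sigma>0$,*
$${\rm mmse}(S\mid AS)\ \ge\ {\rm mmse}(S\mid S+\sigma Z)-n\sigma^2 .$$
*In particular, for admissible $F$ and $v=0$,*
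$$M_*(\delta)\ \ge\ \delta\,\sup_{\sigma>0}\{\Psi(\sigma^2)-\sigma^2\}. \tag{3}$$

The graph of $\Psi$ therefore carries two pieces of information. Its crossing with the diagonal gives the error of AMP. Its greatest height above the diagonal bounds the error of every scheme.

### B. How Much Other Schemes Can Gain

**Theorem II.2.** *Let $F$ be admissible, let $0<\delta_0<\delta$, and put $r=\delta_0/\delta$.*

*(a) For $v=0$, state evolution at ratio $\delta$ satisfies $M_{t+1}\le M_*(\delta_0)+rM_t$. Consequently*
$$M_t\le\frac{M_*(\delta_0)}{1-r}+r^t\mu_2(F),\qquad M_{\rm AMP}(\delta)\le\frac{M_*(\delta_0)}{1-r}.$$

*(b) Let $v>0$. Suppose some decoder has mean squared error $D$ per coordinate, using a matrix with at most $\delta_0N$ rows and columns of length at most one. Then $M_{\rm AMP}(\delta,v)\le D/(1-\sqrt r)$.*

For example, with twice as many noiseless measurements, AMP comes within a factor two of the best matrix and the best decoder. There is no logarithmic loss, and the constant does not depend on $F$.

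For a Gaussian vector with arbitrary covariance, a factor of this form is familiar from randomized low-rank approximation [11, Thm. 10.5]. There the optimal matrix is known and the optimal decoder is linear. Neither is true here.

**Theorem II.3.** *For every $r\in(0,1)$ and $C<1/(1-r)$, there are a symmetric admissible law $F$ and $\delta\in(0,1)$ such that $M_{\rm AMP}(\delta)>C\,M_*(r\delta)$.*

Some assumption on $F$ is necessary. For the two-point law of [1, Fig. 1], one generic measurement determines $s_o$, whereas $M_{\rm AMP}(\delta)>0$ for small $\delta$. For strictly sparse laws, spatially coupled matrices give large gains even with efficient decoding [17]. Theorem II.2 limits all such gains for admissible laws.

### C. The Optimal Error for Generalized Gaussians

Define $z_p$ by $\mathbb P(Z>z_p)=p$, and $Q_\alpha(p)$ by $\mathbb P(|X|>Q_\alpha(p))=p$ for $X\sim F_\alpha$.

Let $\Psi_\tau$ be the MSE map for soft thresholding at $\tau\sigma$, and put $M_{\ell_1}(\delta)=\delta\inf_\tau{\rm HFP}(\Psi_\tau)$. This is the error that [1] predicts for optimally tuned $\ell_1$-penalized least squares; the underlying calibration is proved for $v>0$ in [4]. Let $\rho(\delta)\in(0,1)$ be the $\ell_1$ phase transition curve.

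**Theorem II.4.** *Fix $\delta\in(0,1)$ and $v=0$, and let $F=F_\alpha$. As $\alpha\to0$,*
$$M_*(\delta)\ \sim\ M_{\rm AMP}(\delta)\ \sim\ 4\,\delta(1-\delta)^2\,e^{1+z_\delta^2}\ \frac{Q_\alpha(\delta)^2}{\alpha}, \tag{4}$$
*where $\sim$ means that the ratio tends to one. Moreover,*
$$\sqrt\alpha\,\log\frac{M_{\ell_1}(\delta)}{M_*(\delta)}\ \longrightarrow\ 2\big(z_{\delta\rho(\delta)}-z_\delta\big)>0 . \tag{5}$$

In this limit, changing the nonlinearity yields all of the available improvement over $\ell_1$. Changing the matrix as well gains only a factor $1+o(1)$.

Each earlier bound misses (4) by an unbounded factor. The Cramér–Rao bound is zero. The entropy bound is $e^{-\Theta(1/\alpha)}M_*$, by Stirling's formula. The model-based bound is $O(\sqrt\alpha)M_*$, as shown in Section V-D.

We do not determine $M_*(\delta)$ exactly at fixed $\alpha$. Whether it equals the lower convex envelope of $M_{\rm AMP}$ is left open.

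## III. Monotonicity of the Prediction Error

For a matrix $B$, let $O_B=BS+Z$, and define
$$I(B)=I(S;O_B),\qquad \mathcal E(B)=\mathbb E\big\|B(S-\mathbb E[S\mid O_B])\big\|^2 .$$
We use two known derivative formulas. When $S$ has finite second moment, the I-MMSE relation [12, Thm. 2] gives
$$\mathcal E(B)=\lim_{c\uparrow1}\frac{I(B)-I(cB)}{1-c}. \tag{6}$$
Next, suppose $S$ has finite fourth moment. Let $C_\gamma$ be its conditional covariance given $\sqrt\gamma KS+Z'$ and fixed side information, with $Z'$ independent of both $S$ and the side information. Then, by [13],
$$\frac{d}{d\gamma}\mathbb E\,C_\gamma=-\mathbb E[C_\gamma K^*KC_\gamma]. \tag{7}$$

### A. The Key Lemma

**Lemma III.1.** *Let $S$ be admissible, let $B$ have full column rank, and let $B'$ be obtained by appending rows to $B$. Then $\mathcal E(B)\le\mathcal E(B')$.*

*Proof.* Suppose first that $S=cS'+R$. The chain rule gives
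$$I(B)=I(R;O_B)+I(S';O_B\mid R),$$
and the last term equals $I(cB)$. So (6) becomes
$$\mathcal E(B)=\lim_{c\uparrow1}\frac{I(R_c;O_B)}{1-c}. \tag{8}$$
Appending observations cannot decrease the numerator.

Suppose now that $S$ is log-concave. Let $K$ consist of the new rows, and append $\sqrt\gamma K$ with $\gamma\in[0,1]$. Put $\Gamma=B^*B+\gamma K^*K$. The prediction error is ${\rm tr}(\Gamma\,\mathbb EC_\gamma)$, and by (7) its derivative is
$$\mathbb E\,{\rm tr}\{K^*K(C_\gamma-C_\gamma\Gamma C_\gamma)\}.$$
The posterior is log-concave relative to a Gaussian of covariance $\Gamma^{-1}$. The Brascamp–Lieb inequality [14] gives $C_\gamma\preceq\Gamma^{-1}$. Hence $C_\gamma\Gamma C_\gamma\preceq C_\gamma$, and the derivative is nonnegative. ∎

Treating part of the signal as channel noise is a known device in sparse recovery lower bounds [15], where that part is Gaussian. In (8) it is a scaled copy of the whole signal, so its entropy after projection never has to be estimated.

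Taking $N=1$ shows that, for admissible $F$,
$$m(\sigma^2)/\sigma^2\ \text{ is nonincreasing in }\sigma. \tag{9}$$

### B. Proof of Theorem II.1

Let $B_k$ be the matrix $\sigma^{-1}{\rm Id}$ with the rows of $kA$ appended. The last $n$ observations estimate $kAS$ with total squared error $n$, and the conditional mean does at least as well. Hence
$$\mathcal E(B_k)\le n+\sigma^{-2}{\rm mmse}(S\mid O_{B_k}). \tag{10}$$
Approximate $\mathbb E[S\mid AS]$ in $L^2$ by a bounded continuous function of $AS$, and apply that function to $AS+Z'/k$. Dominated convergence gives
$$\limsup_{k\to\infty}{\rm mmse}(S\mid O_{B_k})\le{\rm mmse}(S\mid AS). \tag{11}$$
By Lemma III.1, $\mathcal E(B_k)\ge\sigma^{-2}{\rm mmse}(S\mid S+\sigma Z)$. Combining this with (10) and (11) proves the theorem. ∎

### C. Proof of Theorem II.2

Theorem II.1 gives $m(\sigma^2)\le M_*(\delta_0)+\delta_0\sigma^2$. Substituting $\sigma^2=M_t/\delta$ proves (a).

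For (b), let $M=M_{\rm AMP}(\delta,v)$ and $\sigma^2=v+M/\delta$, so that $M=m(\sigma^2)$. Noise cannot help a decoder, so $D\ge M_*(\delta_0)$. Therefore
$$(1-r)M-D\le\delta_0v .$$
Revealing all coordinates but one leaves a scalar Gaussian channel with noise variance at least $v$. So $D\ge m(v)$, and (9) gives $M/\sigma^2\le D/v$. This rearranges to
$$\delta_0v\,(M-D)\le rDM .$$
If $M\le D$ we are done. Otherwise the two displays give $((1-r)M-D)(M-D)\le rDM$, which is $(M-D)^2\le rM^2$. ∎

## IV. An Extremal Example

Let $X$ be the sum of the points of a Poisson process on $[-1,1]$ with intensity $\kappa\,dx/(2|x|)$. This is a symmetric version of the generalized Dickman law. The points in $[-c,c]$ sum to a copy of $cX$, so $X$ is self-decomposable.

We have $\mathbb E|X|\le\kappa$ and $V:={\rm Var}(X)=\kappa/2$. For bounded $g$, the Mecke formula for Poisson processes gives
$$\mathbb E[Xg(X)]=V\int_{-1}^1{\rm sign}(x)\,\mathbb E\,g(X+x)\,dx. \tag{12}$$
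All limits in this section are as $\kappa\to0$. Taking $g(x)=x1_{\{|x|\le a\}}$ yields
$$\mathbb E[X^2;|X|\le a]/V\to\min(a^2,1). \tag{13}$$

**Lemma IV.1.** *Let $\sigma_u^2=u^2/(2\log(1/\kappa))$. If $u>1$, then $m(\sigma_u^2)/V\to1$. If $0<u<1$, then $\limsup m(\sigma_u^2)/V\le u^2$.*

*Proof.* Write $\sigma=\sigma_u$ and $Y=X+\sigma Z$. Let $q$ be the density of $Y$ and $\eta(y)=\mathbb E[X\mid Y=y]$.

For $u>1$, fix $1<a<a'<u$. Applying (12) to the Gaussian kernel gives
$$|\eta(y)q(y)|=V\Big|\int_{-1}^1{\rm sign}(x)\,q(y-x)\,dx\Big|\le V .$$
For $|y|\le a$ and small $\kappa$,
$$q(y)\ge\mathbb P(|X|\le a'-a)\,\sigma^{-1}\phi(a'/\sigma)\ge\kappa^{(a'/u)^2}.$$
Thus $\mathbb E[\eta(Y)^2;|Y|\le a]\le2aV^2\kappa^{-(a'/u)^2}=o(V)$. By Jensen's inequality and (13),
$$\mathbb E[\eta(Y)^2;|Y|>a]\le\mathbb E[X^2;|X|>1]+V\,\mathbb P(\sigma|Z|>a-1)=o(V).$$
Since $m(\sigma^2)=V-\mathbb E\eta(Y)^2$, the first claim follows.

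For $u<1$, fix $u<a'<a<a''$. The risk of the estimator $Y1_{\{|Y|>a\}}$ is at most
$$\mathbb E[X^2;|X|\le a'']+V\,\mathbb P(\sigma|Z|>a''-a)+\sigma^2\mathbb P(|X|>a-a')+\sigma^2\mathbb E[Z^2;\sigma|Z|>a'].$$
The second term is $o(V)$. The third is $O(\sigma^2V)$ by Chebyshev's inequality, and the fourth is $O(\kappa^{(a'/u)^2})=o(V)$. Apply (13) and let $a''\downarrow u$. ∎

*Proof of Theorem II.3.* Fix $\gamma\in(0,1)$ and set
$$\delta=\frac{m(\sigma_{1+\gamma}^2)}{\sigma_{1+\gamma}^2}\sim\frac{\kappa\log(1/\kappa)}{(1+\gamma)^2},\qquad \delta_1=(1+\gamma)\kappa\log(1/\kappa).$$
At ratio $\delta$, the value $\sigma^2_{1+\gamma}$ is a fixed point. So $M_{\rm AMP}(\delta)\ge(1-o(1))V$.

At ratio $\delta_1$, Lemma IV.1 and (9) place the highest fixed point below $\sigma_\gamma^2$. So $M_*(\delta_1)\le M_{\rm AMP}(\delta_1)\le(\gamma^2+o(1))V$. Applying (2) at $\delta_1$ with $\theta=r\delta/\delta_1$ gives
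$$M_*(r\delta)\le\big(1-r(1+\gamma)^{-3}+\gamma^2+o(1)\big)V .$$
Choose $\gamma$ small, and then $\kappa$ small. ∎

## V. Analysis of Generalized Gaussian Signals

Under a Gaussian matrix, the other coordinates act on a given coordinate as Gaussian interference. Under an arbitrary matrix they still act as additive interference, but of unknown law. We show that (8) forces its average variance to be asymptotically at least the state evolution value.

Fix $\delta$ and let $\alpha\to0$. Write $\epsilon=\sqrt\alpha$, $L=\log(1/\alpha)$ and $z=z_\delta$. Constants and $o(\cdot)$ terms may depend on $\delta$, but never on $N$ or $A$.

### A. Scalar Estimates

Revealing $T$ gives
$$m(\sigma^2)/\sigma^2\ge\mathbb E\,[T/(\sigma^2+T)]. \tag{14}$$
The right side tends to one as $\sigma\to0$, so ${\rm HFP}(\Psi)>0$. In Sections V-A to V-D we rescale the signal so that ${\rm HFP}(\Psi)=1$. Then
$$m(1)=M_{\rm AMP}(\delta)=\delta,$$
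and $X$ has density $f(x)\propto\exp(-b|x|^\alpha)$ for some $b>0$. Define
$$\zeta(x)=(\alpha b|x|^\alpha-1)/\epsilon,\qquad\text{so that}\qquad (xf(x))'=-\epsilon\,\zeta(x)f(x). \tag{15}$$
The variable $b|X|^\alpha$ is Gamma with shape $1/\alpha$. Hence $\zeta(X)$ has mean zero and variance one, and converges in law to $N(0,1)$. By Stirling's inequality, the density of $\log|X|$ is at most $\epsilon/\sqrt{2\pi}$.

Call $x$ *small* if $|x|\le\alpha$, *large* if $|x|>1/\alpha$, and *intermediate* otherwise. Then
$$\mathbb P(X\text{ intermediate})\le\epsilon L,\qquad \mathbb E[|\zeta(X)|;X\text{ intermediate}]\le\sqrt{\epsilon L}. \tag{16}$$
Let $q=f*\phi$, $\psi=q'/q$ and $\hat\zeta(y)=\mathbb E[\zeta(X)\mid X+Z=y]$.

**Lemma V.1.** *The following hold as $\alpha\to0$.*

*(a) $\mathbb P(|X|>1)\to\delta$, $\ \mathbb P(T>\alpha^{-3})\ge\delta-o(1)$, and $\alpha b\to1$. Also $\mathbb E[\zeta(X);X\text{ small}]\to-\phi(z)$ and $\beta:=2f(1)\sim\epsilon\phi(z)$.*

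*(b) Locally uniformly in $y$, $\ q(y)\to(1-\delta)\phi(y)$ and $\hat\zeta(y)\to-\phi(z)/(1-\delta)$.*

*(c) $|\psi(y)|\le\min(|y|,3L)$ for all $y$, and $\sup_{|y|\ge1/(2\alpha)}|\psi(y)|\to0$.*

*(d) The function $\zeta_+(y)=\zeta(\max(|y|,1))$ is $2\epsilon$-Lipschitz, and*
$$|\hat\zeta(y)-\zeta_+(y)|\le C\,1_{\{|y|\le L\}}+3\epsilon|y|^\alpha .$$

*Proof.* (a) Consider hard thresholding at a fixed level $\lambda$. Its risk at $x$ is bounded, tends to $1$ as $|x|\to\infty$, and tends to $\mathbb E[Z^2;|Z|>\lambda]$ as $x\to0$. Using (16) and then letting $\lambda\to\infty$ gives $\delta\le\mathbb P(|X|>1)+o(1)$.

In the other direction,
$$\mathbb P(T>\alpha^{-3})\ge\mathbb P(|X|>\alpha^{-2})-\mathbb P(|G|>\alpha^{-1/2})=\mathbb P(|X|>1)-o(1),$$
while (14) gives $\delta\ge(1-\alpha^3)\mathbb P(T>\alpha^{-3})$. This proves the first two claims.

It follows that $\zeta(1)\to z$, so $\alpha b=1+O(\epsilon)$. Uniform integrability gives $\mathbb E[\zeta(X);|X|\le1]\to-\phi(z)$. Now use (16) for the claim about small $X$, and integrate (15) over $[-1,1]$ for the claim about $\beta$.

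(b) By (16), only small $X$ contributes in the limit to $\mathbb E\,\phi(y-X)$ and to $\mathbb E[\zeta(X)\phi(y-X)]$. Apply (a).

(c) For $y\ge1$ we have $q(y)\ge f(y)\mathbb P(0\le Z\le2y)\ge f(y)/4$. Also $\log(f(1)/f(y))=b(y^\alpha-1)\le4\sqrt y$, and $f(1)\ge4\alpha$. Therefore
$$q(y)\ge f(y)/4\ge e^{-L-4\sqrt y}\qquad(y\ge1). \tag{17}$$
The density $q$ is a mixture of centered Gaussians of variance at least one. So $-\psi(y)/y$ lies in $[0,1]$ and is nonincreasing for $y>0$. Hence
$$y|\psi(y)|/2\le\log q(0)-\log q(y)\le L+4\sqrt y\qquad(y\ge1),$$
and (c) follows.

(d) For $x>0$ we have $0\le\zeta'(x)\le2\epsilon x^{\alpha-1}$, which gives the Lipschitz claim. For $y\ge L$, (17) gives $\phi(y/2)/q(y)\le e^{-y^2/9}$. Splitting the posterior at $|X-y|=y/2$ yields
$$|\hat\zeta(y)-\zeta(y)|\le2\epsilon y^\alpha+e^{-y^2/9}(1+|\zeta(y)|)\le3\epsilon y^\alpha .$$
The posterior density of $|X|$ is proportional to $f(x)e^{-x^2/2}\cosh(xy)$, which has monotone likelihood ratio in $|y|$. So on $[-L,L]$ the function $\hat\zeta$ lies between $\hat\zeta(0)$ and $\hat\zeta(L)$. Both are bounded, and $\zeta_+$ is bounded on this interval. ∎

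### B. Arbitrary Interference

Let $q_c$ be the density of $cX+Z$, and define
$$\ell(w)=-\frac{\partial}{\partial c}\,\mathbb E\log q_c(cX+w)\Big|_{c=1}.$$
The derivative of $\log q_c(cx+w)$ in $c$ equals $-c^{-1}\mathbb E[Z(Z-w)\mid cX+Z=cx+w]$. For each fixed $\alpha$, Lemma I.3 bounds it by a constant times $1+|w|$, uniformly in $x$ and $c\in[1/2,1]$. We may therefore differentiate under the expectation, also when $w$ is an integrable random variable.

By (15), $\partial_cq_c|_{c=1}=-((xf)*\phi)'=\epsilon\,q\,\hat\zeta$. Integration by parts gives $\mathbb E[X\psi(X+w)]=\epsilon\,\mathbb E[\zeta(X)\log q(X+w)]$. Thus
$$\ell(w)=-\epsilon\,\mathbb E\,\hat\zeta(X+w)-\epsilon\,\mathbb E[\zeta(X)\log q(X+w)]. \tag{18}$$
Since $\mathbb E\,\hat\zeta(X+Z)=0$ and $\psi(y)=\mathbb E[X\mid X+Z=y]-y$, we also have
$$\mathbb E\,\ell(Z)=-\epsilon\,\mathbb E[\zeta(X)\log q(X+Z)]=-\mathbb E[X\psi(X+Z)]=m(1)=\delta . \tag{19}$$

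**Lemma V.2.** *Uniformly in $w\in\mathbb R$,*
$$\ell(w)\ge\delta+\tfrac12\epsilon\phi(z)(1-w^2)-o(\epsilon)(1+w^2).$$

*Proof.* Consider the first term of (18). Lemma V.1(d) gives
$$|\hat\zeta(X+w)-\hat\zeta(X)|\le2\epsilon|w|+3\epsilon(|X+w|^\alpha+|X|^\alpha)+C1_{\{|X+w|\le L\}}+C1_{\{|X|\le L\}} .$$
As $\mathbb E|X|^\alpha=1/(\alpha b)\to1$, the expectation of the left side is $O(1+|w|)$.

For bounded $w$ this expectation tends to zero uniformly. Indeed, small $X$ is handled by Lemma V.1(b), intermediate $X$ has vanishing probability, and for large $X$ both indicators vanish. These two facts together give, uniformly in $w$,
$$\mathbb E[\hat\zeta(X+w)-\hat\zeta(X)]=o(1)(1+w^2). \tag{20}$$

For the second term, let $\Delta(x,w)=\log q(x+w)-\log q(x)$. Lemma V.1(c) gives three estimates:

- For small $x$, $\ \Delta(x,w)=\Delta(0,w)+O(\alpha)(1+|w|)$.
- For intermediate $x$, $\ |\Delta(x,w)|\le3L|w|$. By (16), these values contribute $o(1)|w|$ to $\mathbb E[\zeta(X)\Delta(X,w)]$.
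- For large $x$, $\ |\Delta(x,w)|\le o(1)|w|$ if $|w|\le1/(2\alpha)$. Otherwise $|\Delta(x,w)|\le3L|w|\le6\alpha Lw^2$.

Moreover $-w^2/2\le\Delta(0,w)\le0$. With Lemma V.1(a), we obtain
$$\mathbb E[\zeta(X)\Delta(X,w)]=-\phi(z)\Delta(0,w)+o(1)(1+w^2). \tag{21}$$
Equations (18), (20) and (21) give
$$\ell(w)=\ell(0)+\epsilon\phi(z)\Delta(0,w)+o(\epsilon)(1+w^2).$$
By Lemma V.1(b) and dominated convergence, $\mathbb E\Delta(0,Z)\to-1/2$. So (19) gives $\ell(0)=\delta+\epsilon\phi(z)/2+o(\epsilon)$. Finally use $\Delta(0,w)\ge-w^2/2$. ∎

### C. Optimality Among All Matrices

Let $S=s_o$. Let $A$ have $n\le\delta N$ rows, and put $D={\rm mmse}(S\mid AS)/N$. We must show that $D\ge\delta-o(1)$, so we may assume $D\le1$.

Let $B$ be the matrix $\epsilon\,{\rm Id}$ with the rows of $kA$ appended, and let $O=BS+Z$. By (10) and (11), for $k$ large enough,
$${\rm mmse}(S\mid O)/N\le D+\alpha,\qquad \mathcal E(B)/N\le\delta+2\alpha. \tag{22}$$

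**The interference.** Let $b_i$ be the $i$-th column of $B$. Define
$$\xi_i=Z_i/\epsilon,\qquad U_i=O_i/\epsilon=S_i+\xi_i,\qquad H_i=O-b_iU_i,\qquad W_i=\xi_i-\mathbb E[\xi_i\mid H_i].$$
The variables $\xi_i,H_i,W_i$ depend only on $Z$ and $(S_j)_{j\ne i}$. The pair $(U_i,H_i)$ is equivalent to $O$. The variable
$$Y_i=S_i+W_i=U_i-\mathbb E[\xi_i\mid H_i]$$
is a function of $O$; it is Pitman's equivariant estimator of $S_i$. Put $\omega=N^{-1}\sum_i\mathbb EW_i^2$.

**The interference cannot be small.** Write $S=cS'+R$ with the pairs $(S_i',R_i)$ iid. Independence of the $R_i$ and data processing give
$$I(R;O)\ge\sum_iI(R_i;O)\ge\sum_iI(R_i;Y_i).$$
We now use the auxiliary-channel bound on mutual information; see [16]. Since $\mathbb E\,q_c(y-R_i)=q(y)$, reweighting the law of $R_i$ by $q_c(y-R_i)/q(y)$ gives a probability measure. The relative entropy of the true posterior from this measure is nonnegative. Hence
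$$I(R_i;Y_i)\ge\mathbb E\log\frac{q_c(Y_i-R_i)}{q(Y_i)}=\mathbb E\log q_c(cX+W_i)-\mathbb E\log q(X+W_i),$$
where $X$ is independent of $W_i$.

The law of $W_i$ does not depend on $c$. Divide by $1-c$ and let $c\uparrow1$. By (8),
$$\mathcal E(B)\ge\sum_i\mathbb E\,\ell(W_i).$$
Lemma V.2 and (22) now give
$$2\epsilon^2\ge\tfrac12\epsilon\phi(z)(1-\omega)-o(\epsilon)(1+\omega).$$
Therefore $\omega\ge1-o(1)$.

**Coordinates of large variance suffer the full interference.** Reveal the latent variance $T_i$ of $S_i$, which can only reduce the error. Given $T_i=\tau$, estimating $S_i$ from $O$ is equivalent to estimating $\xi_i$ from $H_i$ and $\xi_i+\sqrt\tau G$.

Apply (7) with $\gamma=1/\tau$. At $\gamma=0$ the error is $\mathbb EW_i^2$. Its derivative is minus the mean squared posterior variance, which is at least $-\mathbb E\xi_i^4=-3\alpha^{-2}$. So for $\tau>\alpha^{-3}$ the error is at least $\mathbb EW_i^2-3\alpha$.

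Averaging over $i$ and using (22) and Lemma V.1(a),
$$D+\alpha\ge\mathbb P(T>\alpha^{-3})(\omega-3\alpha)\ge\delta-o(1).$$
This holds uniformly in $N$ and $A$. Since $M_*(\delta)\le M_{\rm AMP}(\delta)=\delta$, the first equivalence in (4) follows. ∎

### D. Evaluation of the Fixed Point

By (15), (19) and (21),
$$\delta=\int(xf)'\log q\,dx-\beta/2+o(\epsilon).$$
Let $h(x)=\log\{(1-\delta)\phi(0)\}$ for $|x|\le1$, and $h(x)=\log f(x)$ otherwise. Replacing $\log q$ by $h$ changes the integral by $o(\epsilon)$, for the following reasons.

- On small $x$, $\log q-h=o(1)$ by Lemma V.1(b).
- On intermediate $x$, both functions are $O(L)$, because $q(x)\ge q(1/\alpha)\ge f(1/\alpha)/4=e^{-O(L)}$. So (16) applies.
- For large $x$ and $|u|\le|x|/2$, we have $|\log(f(x-u)/f(x))|\le2(|x|/2)^{\alpha-1}|u|=o(1)|u|$. The remaining values of $u$ contribute at most $\phi(x/2)/f(x)=o(1)$ to $q(x)/f(x)$, by (17). So $q/f\to1$ uniformly on large $x$.

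Integration by parts gives
$$\int(xf)'h\,dx=\beta\log\{(1-\delta)\phi(0)\}-\beta\log(\beta/2)+\beta+\mathbb P(|X|>1).$$
Consequently
$$\delta-\mathbb P(|X|>1)=\beta\Big\{\log\frac{2\sqrt e\,(1-\delta)\phi(0)}{\beta}+o(1)\Big\}. \tag{23}$$
The expression in braces is $L/2+O(1)$.

For $|t|\le L$, the density of $\log|X|$ at $t$ is $\beta\exp\{t-b(e^{\alpha t}-1)\}=\beta(1+O(\epsilon L))$. Hence, uniformly for $0\le t\le L$,
$$\mathbb P(|X|>e^{-t})-\mathbb P(|X|>1)=\beta(t+o(1)).$$
Let $Q$ be the rescaled quantile, defined by $\mathbb P(|X|>Q)=\delta$. Comparing with (23),
$$Q^{-2}\sim4e(1-\delta)^2\phi(0)^2/\beta^2\sim4(1-\delta)^2e^{1+z^2}/\alpha .$$
In the original scale, $M_{\rm AMP}(\delta)=\delta\,Q_\alpha(\delta)^2/Q^2$. This completes the proof of (4). ∎

We can now check the claim about the model-based bound. Since $\log X^2=\log T+\log G^2$ has density $O(\epsilon)$, the variable $\log T$ lies in any unit interval with probability $O(\epsilon)$. So $\mathbb P(T>1,|X|\le1)\le\mathbb E[T^{-1/2};T>1]=O(\epsilon)$. By (23), $\mathbb P(T>1)<\delta$, whence $t_\delta<1$. The bound is thus at most $\mathbb E[T;T\le1]=O(\epsilon)$, while $M_*(\delta)\sim\delta$.

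### E. Comparison with $\ell_1$ Reconstruction

Let $\mathcal R(\mu,\tau)$ be the risk of soft thresholding at $\tau$, for mean $\mu$ and unit noise. It is continuous and increases with $|\mu|$ to $1+\tau^2$. It is also at least $\min(|\mu|,\tau)^2/2$, as one sees by restricting to $\mu Z\le0$. The function
$$\mathcal M(p)=\min_{\tau\ge0}\{p(1+\tau^2)+(1-p)\mathcal R(0,\tau)\}$$
is strictly increasing, and the phase transition is characterized by $\mathcal M(\delta\rho(\delta))=\delta$ [2].

Return to the original scale, where $\delta\Psi_\tau(\sigma^2)/\sigma^2=\mathbb E\,\mathcal R(X/\sigma,\tau)$. This quantity is nonincreasing in $\sigma$. Fix $p\in(0,1)$ and take $\sigma=Q_\alpha(p)$. By the density bound on $\log|X|$, the variable $X/\sigma$ is large with probability $p-o(1)$ and small with probability $1-p-o(1)$. The lower bound on $\mathcal R$ excludes unbounded $\tau$, so
$$\inf_\tau\mathbb E\,\mathcal R(X/\sigma,\tau)\to\mathcal M(p).$$
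For $p_1<\delta\rho(\delta)<p_2$ and small $\alpha$, it follows that
$$\delta\,Q_\alpha(p_2)^2\le M_{\ell_1}(\delta)\le\delta\,Q_\alpha(p_1)^2 .$$
The central limit theorem for the Gamma law gives $\sqrt\alpha\log(Q_\alpha(p)/Q_\alpha(\delta))\to z_p-z_\delta$. Use (4) and let $p_1,p_2\to\delta\rho(\delta)$. This proves (5) and completes Theorem II.4. ∎
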